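\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\pLCB}{p_{\mathrm{LCB}}}
\newcommand{\ULCB}{U_{\mathrm{LCB}}}
\newcommand{\Ghat}{\widehat{\mathcal G}}
\newcommand{\G}{\mathcal G}
\newcommand{\jhat}{\hat\jmath}

\title{A Short Proof of the Joint Certificate\\ for Adaptive Selective Conformal Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Liu showed that their \textsc{SCoRC} algorithm, which chooses a selective predictor from a finite grid, simultaneously controls selected risk, acceptance probability, and utility relative to a margin oracle. Most of their proof goes into showing that every oracle candidate passes the algorithm's two tests. We replace that part by two applications of Markov's inequality, one per test. The argument needs no concentration of the acceptance count, no relative-error inversion of the Clopper--Pearson bound, and no auxiliary eligible set. It proves the full theorem for the same algorithm, and it shows that the sample-size assumption and the second term of the risk margin can both be deleted. The only outside inputs are the standard coverage properties of the algorithm's confidence bounds, which the original proof also uses. An appendix gives short proofs of these as well.
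\end{abstract}

\section{Introduction}

A selective predictor may decline to answer. If $A$ indicates that it answers, $L$ and $v$ are the loss and value of the answer, and $c$ is the price of declining, then its selected risk, acceptance probability, and deployment utility are
\begin{equation}\label{eq:targets}
R=\frac{\E[AL]}{\E[A]},\qquad p=\E[A],\qquad U=\E[Av-c(1-A)].
\end{equation}
The \textsc{SCoRC} algorithm of Yu and Liu~\cite{yuliu} runs a risk test and an acceptance test on each of $m$ threshold pairs. Among the pairs that pass both, it returns the one with the largest lower confidence bound on $U$. Their main theorem says that, with probability at least $1-\delta$, any returned pair meets a risk target $\alpha$ and an acceptance floor $\pi$, and has nearly the utility of the best pair that meets both with a margin.

Keeping bad pairs out and comparing utilities follow directly from the coverage of the confidence bounds. The work lies in \emph{inclusion}: a pair with a margin must pass both tests. The original proof confines the acceptance count to an interval around its mean. The lower endpoint feeds a lemma on the relative error of the Clopper--Pearson bound. The upper endpoint controls the sample variance, hence the empirical-Bernstein radius, hence the sample mean through a second tail of the empirical-Bernstein inequality.

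These intermediate estimates can be skipped. The acceptance test thresholds a binomial $p$-value, whose expectation is bounded in one line. The risk statistic is at most an i.i.d.\ average plus a constant, so one exponential moment controls its mean term and its random radius together.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A direct proof of inclusion (Lemma~\ref{lem:inclusion}).} Two short computations replace the inversion lemma and the six-step inclusion argument of~\cite[Lemmas~2 and~3]{yuliu}. They invoke no tail inequality other than Markov's.
\item \textbf{The full theorem with one hypothesis fewer (Theorem~\ref{thm:main}).} The certificate holds for every sample size $n\ge2$, with a smaller risk margin.
\end{enumerate}

\noindent\textbf{Organisation.} Section~\ref{sec:related} compares the two proofs and credits the tools. Section~\ref{sec:setup} recalls the setting and the algorithm. Section~\ref{sec:theory} contains the theorem and its proof, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss its reach.

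\section{Related Work}\label{sec:related}

Table~\ref{tab:compare} sets the present argument beside the original, which is the only earlier proof of the theorem that we know of.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\small
\begin{tabular}{lcc}
\toprule
Ingredient & Yu and Liu~\cite{yuliu} & This paper\\
\midrule
Coverage of the algorithm's confidence bounds & used & used\\
Opposite empirical-Bernstein tail for the risk & used & not needed\\
Lower and upper tail events for the acceptance count & used & not needed\\
Eligible set on which those events are controlled & used & not needed\\
Relative-error inversion of Clopper--Pearson & used & not needed\\
High-probability upper bound on the sample variance & used & not needed\\
Sample-size assumption $(\star)$ & used & not needed\\
Further tail estimates & three Chernoff bounds, quoted & two, derived in place\\
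\bottomrule
\end{tabular}
\end{table}

\subsection{Selective risk control}

The algorithm and the joint certificate are due to Yu and Liu~\cite{yuliu}. Testing a finite family and then optimising over the survivors is the pattern of Learn then Test~\cite{ltt}. Two later papers study power in neighbouring problems. Liu, Qiao, Zhang and Chen~\cite{refuse} certify risk and a coverage floor under covariate shift; their power argument uses a mean event and a variance event for each of two tests. Cie\'slak and Czy\.zewski~\cite{price} study the dual task of refuting feasibility, using uniform deviation bounds and Clopper--Pearson inversion.

\subsection{Concentration and testing tools}

The confidence bounds are those of Maurer and Pontil~\cite{mp} and Clopper and Pearson~\cite{cp}. Charging a bad pair for just one constraint that it violates is the intersection--union principle~\cite{berger}. The expression of an expected $p$-value as a comparison of two independent statistics goes back to Dempster and Schatzoff~\cite{ds}; see also~\cite{ssc}. Applying Markov's inequality to an exponential moment, and linearising a square root by the arithmetic--geometric mean inequality, are textbook devices~\cite{blm}. Appendix~\ref{app} uses Hoeffding's averaging argument for $U$-statistics~\cite[Section~5]{hoeffding}. Peel, Anthoine and Ralaivola~\cite{peel} earlier derived empirical-Bernstein bounds by treating the sample variance as a $U$-statistic.

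\paragraph{Positioning.} We claim none of these tools. What is new is their use to shorten the inclusion argument, and the resulting removal of a hypothesis. Our exclusion and utility steps, which were already short, are essentially those of~\cite{yuliu}.

\section{Problem, Setup, and Algorithm}\label{sec:setup}

\subsection{Problem and notation}

We write $n,\pi,R,p,U$ for the quantities called $n_{\mathrm{cert}},\pi_{\min},R_{\mathrm{sel}},p_{\mathrm{acc}},U_{\mathrm{dep}}$ in~\cite{yuliu}. Each pair $j=(\lambda,\tau)$ in a grid of size $m\ge1$ determines an acceptance indicator $A\in\{0,1\}$ and a loss $L$. These and the value $v$ are measurable functions of one observation. Put
\[
Z=A(L-\alpha),\qquad u=Av-c(1-A).
\]
The quantities $R,p,U$ are given by~\eqref{eq:targets}, with $R$ defined only when $p>0$, in which case $\E Z=p(R-\alpha)$. We display the argument $j$ only when comparing pairs.

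For a function $\xi$ of one observation, $\xi_1,\dots,\xi_n$ are its values on the certification sample, $\bar\xi$ is their mean, and $\hat\sigma_\xi^2=\frac1{n-1}\sum_i(\xi_i-\bar\xi)^2$. The acceptance count is $s=\sum_iA_i$.

\subsection{Assumptions}

\begin{assumption}[Three splits]\label{ass:split}
The predictor, acceptance score, grid, and parameters are fixed using the training and tuning splits only. The certification split is independent of these choices and consists of $n\ge2$ i.i.d.\ observations.
\end{assumption}

\begin{assumption}[Ranges]\label{ass:range}
$L\in[0,B]$ with $B\ge1$, $v\in[0,V]$, $c\ge0$, and $\alpha,\pi,\delta\in(0,1)$.
\end{assumption}

All probabilities below are conditional on the training and tuning splits; averaging gives the unconditional statements. Both assumptions follow from those of~\cite{yuliu}, which also include
\begin{equation}\tag{$\star$}
n\ge 32\log(32m/\delta)/\pi .
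\end{equation}
We do not assume $(\star)$.

\subsection{Algorithm}

Set
\[
\ell=\log\frac{64m}{\delta},\qquad
\beta=\frac{\delta}{16m}=4e^{-\ell},\qquad
\eta(\xi;b,t)=\sqrt{\frac{2\hat\sigma_\xi^2\,t}{n}}+\frac{7bt}{3(n-1)} .
\]
With its precondition $(\star)$ omitted, \textsc{SCoRC}~\cite[Algorithm~1]{yuliu} is as follows.
\begin{enumerate}
\item For every pair compute
\[
\EB=\bar Z+\eta(Z;B,\ell),\qquad
\eta_u=\eta\bigl(u;c+V,\log(8m/\delta)\bigr),\qquad
\ULCB=\bar u-\eta_u .
\]
Let $\pLCB$ be the $\beta$-quantile of $\mathrm{Beta}(s,n-s+1)$, or $0$ if $s=0$.
\item Let $\Ghat$ be the set of pairs that pass both the \emph{risk test} $\EB\le0$ and the \emph{acceptance test} $\pLCB\ge\pi$.
\item If $\Ghat$ is empty, return \textsc{Infeasible}. Otherwise return a maximiser $\jhat$ of $\ULCB$ over $\Ghat$, breaking ties in a fixed order.
\end{enumerate}

These bounds have the following standard properties, also used in~\cite{yuliu}. Proofs are in Appendix~\ref{app}.

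\begin{fact}[{Maurer--Pontil~\cite[Theorem~4]{mp}}]\label{fact:mp}
If $\xi$ takes values in an interval of length $b$ and $t>0$, then
$\Prob\bigl(\E\xi-\bar\xi>\eta(\xi;b,t)\bigr)\le2e^{-t}$.
\end{fact}

\begin{fact}[Clopper--Pearson~\cite{cp}]\label{fact:cp}
Let $Q(k)=\Prob(\Bin(n,\pi)\ge k)$. Then $\pLCB\ge\pi$ if and only if $Q(s)\le\beta$. If $p<\pi$, this event has probability at most $\beta$.
\end{fact}

\section{The Joint Certificate}\label{sec:theory}

\subsection{Main result}

Define
\[
\gamma=4B\sqrt{\frac{\ell}{n\pi}},\qquad \gamma_u=\max_j\eta_u(j),
\]
and the sets of feasible pairs and of pairs with a margin,
\[
\G=\{j:\ p\ge\pi,\ R\le\alpha\},\qquad
M=\{j:\ p\ge2\pi,\ R\le\alpha-\gamma\}\subseteq\G .
\]

\begin{theorem}[Joint certificate]\label{thm:main}
Under Assumptions~\ref{ass:split} and~\ref{ass:range}, the following holds with probability at least $1-9\delta/16$. We have $M\subseteq\Ghat\subseteq\G$, and \textsc{SCoRC} returns either \textsc{Infeasible} or a pair $\jhat\in\Ghat$ with
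\[
R(\jhat)\le\alpha,\qquad p(\jhat)\ge\pi,\qquad U(\jhat)\ge\sup_{j\in M}U(j)-2\gamma_u ,
\]
where $\sup\emptyset=-\infty$.
\end{theorem}

Theorem~1 of~\cite{yuliu} asserts the same three inequalities with probability $1-\delta$, assuming $(\star)$, and with $\gamma$ replaced by
\[
\gamma_r=\gamma+\frac{14B\ell}{3\pi(n-1)} .
\]
A larger margin can only shrink $M$ and lower the supremum. Theorem~\ref{thm:main} therefore implies that theorem in full.

\subsection{Delta ledger}

Each pair is allowed probability $\beta$ of being wrongly admitted to $\Ghat$ or wrongly left out, for a total of $\delta/16$. The utility intervals cost a further $\delta/2$.

\subsection{Inclusion lemma (full proof)}

\begin{lemma}[Inclusion]\label{lem:inclusion}
A pair in $M$ fails each of the two tests with probability at most $e^{-\ell}$.
\end{lemma}

\begin{proof}
Put $\varepsilon=\gamma/B$, so that $n\pi\varepsilon^2=16\ell$. Since $0\le R\le\alpha-\gamma$, we have $\gamma\le\alpha<B$. Thus $\varepsilon<1$ and $n\pi\ge16\ell$; in particular $n\ge6$.

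\medskip
\noindent\emph{Acceptance test.} Let $s'\sim\Bin(n,\pi)$ be independent of $s\sim\Bin(n,p)$. Since $p\ge2\pi$,
\[
\E\,Q(s)=\Prob(s'\ge s)\le\E\,(3/2)^{s'-s}
=\Bigl(1+\frac\pi2\Bigr)^n\Bigl(1-\frac p3\Bigr)^n
\le e^{-n\pi/6}\le e^{-2\ell}.
\]
By Fact~\ref{fact:cp} and Markov's inequality, the test fails with probability $\Prob(Q(s)>\beta)\le e^{-2\ell}/\beta\le e^{-\ell}$.

\medskip
\noindent\emph{Risk test.} We spend half of the margin on the random radius. Let
\[
W=\frac ZB+\frac{\varepsilon A}2=\frac{A\,(L-\alpha+\gamma/2)}{B},\qquad h=\frac{\ell}{n-1}.
\]
As $|Z|\le BA$, we have $(n-1)\hat\sigma_Z^2\le\sum_iZ_i^2\le nB^2\bar A$. Hence, for every sample,
\begin{equation}\label{eq:linear}
\frac{\EB}{B}\;\le\;\frac{\bar Z}{B}+\sqrt{2\bar Ah}+\frac{7h}3
\;\le\;\bar W+\frac h\varepsilon+\frac{7h}3
\;\le\;\bar W+\frac{4\ell}{\varepsilon n}.
\end{equation}
The second step is $\sqrt{2\bar Ah}\le\varepsilon\bar A/2+h/\varepsilon$. The third uses $\varepsilon<1$ and $\frac{10}{3(n-1)}\le\frac4n$, which holds for $n\ge6$.

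Both $L$ and $\alpha-\gamma/2$ lie in $[0,B]$, so $|W|\le A$ and $\E W^2\le p$. The margin gives $\E W\le-p\varepsilon/2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then $p\ge2\pi$,
\[
\E\,e^{\varepsilon W/4}\le1-\frac{p\varepsilon^2}{8}+\frac{p\varepsilon^2}{16}
\le e^{-\pi\varepsilon^2/8}=e^{-2\ell/n}.
\]
By~\eqref{eq:linear}, Markov's inequality, and independence,
\[
\Prob(\EB>0)\le\Prob\Bigl(\frac\varepsilon4\sum_iW_i>-\ell\Bigr)
\le e^{\ell}\bigl(\E\,e^{\varepsilon W/4}\bigr)^n\le e^{-\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
By Lemma~\ref{lem:inclusion}, a pair in $M$ is left out of $\Ghat$ with probability at most $2e^{-\ell}\le\beta$.

A pair outside $\G$ enters $\Ghat$ with probability at most $\beta$. If $p<\pi$, this is Fact~\ref{fact:cp}. Otherwise $\E Z=p(R-\alpha)>0$, and Fact~\ref{fact:mp}, applied to $Z\in[-\alpha,B-\alpha]$, gives $\Prob(\EB\le0)\le2e^{-\ell}\le\beta$.

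Finally, Fact~\ref{fact:mp}, applied to $u\in[-c,V]$ and to $-u$, gives $\Prob(|\bar u-U|>\eta_u)\le\delta/(2m)$ for every pair. By a union bound, except with probability $m\beta+\delta/2=9\delta/16$,
\[
M\subseteq\Ghat\subseteq\G\qquad\text{and}\qquad|\bar u-U|\le\eta_u\ \text{ for all pairs}.
\]
On this event, any returned pair $\jhat$ lies in $\G$. Moreover, for every $j\in\Ghat$, and so for every $j\in M$,
\begin{equation}\label{eq:utility}
U(\jhat)\ge\ULCB(\jhat)\ge\ULCB(j)\ge U(j)-2\gamma_u .
\end{equation}
Taking the supremum over $j\in M$ finishes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{The other utility guarantees.} The chain~\eqref{eq:utility} also contains the absolute bound $U(\jhat)\ge\ULCB(\jhat)$ and the certified-set optimality corollary of~\cite{yuliu}, on the same event.

\paragraph{Why no sample-size condition is needed.} Exclusion and the utility comparison rest on coverage alone, here as in~\cite{yuliu}. Only inclusion needs a large sample, and it has content only when $M$ is nonempty. In that case $\gamma\le\alpha$ already forces $n\pi\ge16\ell$. For instance, the ADE20K configuration of~\cite{yuliu}, with $n=1500$, was placed outside the theory because $(\star)$ asks for about $2712$ observations. Under the i.i.d.\ three-split model, Theorem~\ref{thm:main} applies to it.

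\paragraph{Scope and limitations.} We chose the constants to keep the computations short and have not optimised them. The oracle comparison is still vacuous when $\gamma>\alpha$. At the COCO operating point of~\cite{yuliu} the margin falls from about $0.71$ to about $0.61$, which remains above $\alpha=0.1$. Distribution shift and unbounded losses are outside the theorem.

\section{Conclusion}\label{sec:conclusion}

Beyond the coverage of its confidence bounds, the joint certificate of Yu and Liu needs two moment computations: the mean of a binomial $p$-value, and an exponential moment of the linearised risk statistic. They give the theorem for the original algorithm at every sample size $n\ge2$, with the one-term risk margin $4B\sqrt{\log(64m/\delta)/(n\pi)}$.

\appendix

\section{Proofs of the Two Standard Facts}\label{app}

The original proof takes these facts as known. We include proofs to show that little lies behind them. In particular, the self-bounding concentration theorem used in~\cite{mp} is not needed.

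\begin{proof}[Proof of Fact~\ref{fact:mp}]
The claim is trivial if $\xi$ is almost surely constant. Otherwise rescale so that $\xi\in[0,1]$, with variance $\sigma^2>0$. The classical Bennett--Bernstein inequality (see~\cite[Theorem~3]{mp} or~\cite[Chapter~2]{blm}) states that, except with probability $e^{-t}$,
\begin{equation}\label{eq:bernstein}
\E\xi-\bar\xi\le\sigma\sqrt{2t/n}+t/(3n).
\end{equation}
Let $k=\lfloor n/2\rfloor$. The variables $D_i=(\xi_{2i-1}-\xi_{2i})^2$, $1\le i\le k$, are i.i.d.\ in $[0,1]$ with mean $2\sigma^2$. The average of $\sum_iD_i$ over all orderings of the sample is $2k\hat\sigma_\xi^2$. For $\theta>0$, Jensen's inequality and $e^{-\theta D_1}\le1-\theta D_1+\theta^2D_1/2$ therefore give
\[
\E\,e^{-2k\theta\hat\sigma_\xi^2}\le\bigl(\E\,e^{-\theta D_1}\bigr)^k\le e^{-2k\theta\sigma^2+k\theta^2\sigma^2}.
\]
Take $a=\sqrt{t/k}$ and $\theta=a/\sigma$. By Markov's inequality, $\hat\sigma_\xi^2\ge\sigma(\sigma-a)$ except with probability $e^{-ka^2}=e^{-t}$. That inequality implies
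\[
\sigma\le\hat\sigma_\xi+a\le\hat\sigma_\xi+\sqrt{2t/(n-1)}.
\]
Substitute this into~\eqref{eq:bernstein} and use $2/\sqrt{n(n-1)}+1/(3n)\le7/(3(n-1))$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:cp}]
For $1\le k\le n$, the $k$th smallest of $n$ independent uniform variables on $[0,1]$ has law $\mathrm{Beta}(k,n-k+1)$, and it is at most $\pi$ with probability $Q(k)$. So the $\beta$-quantile of this law is at least $\pi$ exactly when $Q(k)\le\beta$. When $s=0$, both conditions in the statement fail. Now let $k_0$ be the least integer with $Q(k_0)\le\beta$. Binomial upper tails increase with the success probability, so for $p<\pi$ the test is passed with probability $\Prob(s\ge k_0)\le Q(k_0)\le\beta$.
\end{proof}

\end{document}
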